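# Universal prediction under zero-entropy non-stationarity with growing expert ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary ergodic series with finite variance can be forecast, in the long run, as well as if its law were known. Growing ensembles were proposed for series that are not stationary, but their guarantees compare the forecaster with its own experts. We ask when they match an oracle that knows the true process.

For finite alphabets and bounded exp-concave losses, we show that admitting experts at a fixed rate and with a fixed weight turns a regret guarantee on ergodic data into one on all sequences, up to an error that vanishes with that weight. From any learner that is consistent on finite-valued ergodic data, we then build one forecaster for real series under time-averaged square loss. It is asymptotically minimax, with the exact constant, for every bounded, closed, shift-invariant family of trends added to any stationary noise of finite variance. It knows neither the family nor the noise. It attains the oracle's risk whenever the family has zero topological entropy. For regular noise, such as Gaussian white noise, no forecaster does so on any other such family. We also treat certain unbounded trends, time-varying autoregressions and finite-valued locally stationary series. All results are asymptotic.

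## 1 Introduction

The textbook treatment of a non-stationary series is to estimate a trend, remove it, and model the remainder as stationary. Jacobs, Shalizi and Clauset [12] objected that complex systems seldom supply a credible model of the trend. They proposed starting a new expert every $\tau$ rounds, giving it weight $\beta$, and letting exponential weights choose among experts of all ages. They gave up on risk and bounded regret against the best sequence of these experts.

That bound does not say whether any sequence of experts is good. Universal prediction, the context in which [12] places itself, promises more: on stationary ergodic data, one forecaster approaches the true conditional mean [1, 17]. We extend this promise beyond stationarity and, for additive trends, find where it stops.

- **Stationary experts suffice** (Theorems 1 and 2). The base learner needs a guarantee only on finite-valued ergodic data. The ensemble carries it over to individual sequences.
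- **Adaptation is free in the limit** (Theorem 3). One forecaster attains the exact long-run minimax risk for all bounded, closed, shift-invariant families of trends and all stationary noises of finite variance.
- **Change of zero entropy costs nothing** (Theorems 4–6). This includes breaks of vanishing frequency, drift of vanishing speed, and cycles of unknown, slowly changing period. The noise need not be mixing.
- **Trends of positive entropy have a cost** (Theorem 7). For regular noise this is so even if the forecaster knows the noise law and the family of trends.

Appendix A shows that three choices made in [12] cannot be reversed in general. The weight of new experts cannot be allowed to decay, the trend cannot be estimated, and risk cannot be controlled at every date.

### 1.1 Prediction with expert advice

**Game theoretic setup**

For $t=1,2,\ldots$

1. The **Environment** fixes an outcome $y_t$ and keeps it hidden.
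2. Each expert $i$ forecasts $f_{i,t}$ from the outcomes seen since its birth.
3. The **Forecaster** announces $\hat p_t$.
4. The outcome is shown, and each forecast $p$ is charged $\ell(p,y_t)$.

Except in Section 3.1, $\ell(p,y)=(p-y)^2$. We write $y_s^t=(y_s,\ldots,y_t)$, $T$ for the left shift, and $[y]_c$ for $y$ clipped to $[-c,c]$. Logarithms are natural, and $H_2$ is the binary entropy function. A *rule of memory $w$* forecasts $f(y_{t-w}^{t-1})$, with an arbitrary fixed forecast in the first $w$ rounds.

**Bayes risk.** Stationary processes are indexed by $\mathbb Z$. For a stationary $X$ of finite variance, put

$$b_t=\mathbf E[X_t\mid X_{<t}],\qquad \varepsilon_t=X_t-b_t,\qquad \mathcal B(X)=\mathbf E\varepsilon_0^2 .$$

By martingale convergence, $\mathcal B(X)$ is the infimum of the risks of bounded Lipschitz rules of finite memory.

A *base learner* $A$ maps finite strings to forecasts. On a finite alphabet of real numbers, we call it *consistent* if it forecasts within the convex hull of the alphabet and

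$$\frac1L\sum_{t=1}^L\mathbf E\big(A(Z_1^{t-1})-Z_t\big)^2\to\mathcal B(Z)$$

for every stationary ergodic $Z$ on that alphabet.

**Limit laws.** For a random or deterministic sequence $Y=(Y_1,Y_2,\ldots)$ in $\mathbb R^q$, let

$$\|Y\|_n^2=\frac1n\sum_{t=1}^n\mathbf E|Y_t|^2 .$$

A *limit law* of $Y$ is a weak limit, along a subsequence, of $\frac1n\sum_{s<n}\operatorname{law}(T^sY)$. Limit laws are stationary. If $\|Y\|_n$ is bounded, these averages are tight, so every subsequence has a further subsequence with a limit law.

A real sequence is *tame* if

$$\lim_{c\to\infty}\limsup_n\|Y-[Y]_c\|_n=0 .$$

Equivalently, it can be approximated in this sense by bounded sequences. Sums of tame sequences are tame, as are their products with bounded sequences. A stationary process of finite variance is tame, and so is almost every one of its paths.

**Entropy.** For a stationary process $\Theta$ in $\mathbb R^q$, the Kolmogorov–Sinai entropy is

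$$h(\Theta)=\sup_\varphi\,\lim_n\frac1nH\big(\varphi(\Theta_1),\ldots,\varphi(\Theta_n)\big),$$

where $\varphi$ ranges over finite-valued measurable maps. For a deterministic sequence $\theta$ with $\|\theta\|_n$ bounded, let $h(\theta)$ be the supremum of the entropies of its limit laws. Whenever we write $h(\theta)$, this boundedness is assumed.

Here are some bounded sequences of zero entropy.

- Suppose that for every $\delta>0$ the times with $|\theta_{t+1}-\theta_t|>\delta$ have density zero. Then every limit law is supported on constant sequences. This covers both gradual drift and $o(n)$ abrupt breaks.
- Periodic sequences have zero entropy. So does $\cos\phi_t$ whenever a difference of $\phi$ of some order tends to zero, since its limit laws are factors of a unipotent map of a torus.
- Tuples, sums and products of bounded zero-entropy sequences have zero entropy.

A *trend family* is a nonempty set $\mathcal M\subset[-C,C]^{\mathbb N}$, for some $C$, which is closed in the product topology and satisfies $T\mathcal M\subset\mathcal M$. An example is the set of all such sequences that move by at most $\delta$ per step. Write $h_{\rm top}(\mathcal M)$ for the topological entropy of $T$ on $\mathcal M$.

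### 1.2 Related results

**Theorem (Algoet [1]; see also [17]).** *Every finite alphabet of real numbers has a consistent base learner.*

**Theorem (variational principle; Walters [22], Theorem 8.6).** *The topological entropy of a continuous map of a compact metric space is the supremum of the entropies of its invariant probability measures.*

We also use the ergodic theorem, the ergodic decomposition, and the fact that entropy cannot increase on passing to a factor [22]. From information theory [9] we use the chain rule, data processing, the inequalities of Fano and Pinsker, and the convergence $I(U;V_1^n)\uparrow I(U;V_1^\infty)$.

A loss is *$\eta$-exp-concave* if $e^{-\eta\ell(\cdot,y)}$ is concave. Exponential weighting of $N$ experts then has regret at most $\eta^{-1}\ln N$. Square loss on $[-r,r]$ is $1/(8r^2)$-exp-concave [2].

## 2 Growing the Ensemble

Fix a base learner $A$, an epoch length $\tau$, an initial weight $\beta\in(0,1)$ and a learning rate $\eta$. Expert $i\ge0$ is born at round $i\tau+1$ and forecasts $f_{i,t}=A(y_{i\tau+1}^{t-1})$. Starting from $w_{0,1}=1$, set

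$$\hat p_t=\sum_iw_{i,t}f_{i,t},\qquad v_{i,t}=\frac{w_{i,t}e^{-\eta\ell(f_{i,t},y_t)}}{\sum_jw_{j,t}e^{-\eta\ell(f_{j,t},y_t)}} .$$

Within an epoch, $w_{i,t+1}=v_{i,t}$. Between epochs, $w_{i,t+1}=(1-\beta)v_{i,t}$ and the new expert receives weight $\beta$. This is the modified exponentially weighted forecaster of [12], except that we normalize before inserting an expert and let that expert start with no data.

Ensembles of this kind descend from fixed shares [11]. Their regret is studied by Hazan and Seshadhri [10], Shalizi et al. [21], and Mourtada and Maillard [18]. These works either compare the ensemble with its own experts or assume that the base learner already has a worst-case regret bound. We assume only good behavior on ergodic data.

Specially designed forecasters are known to compete with finite-memory rules on every sequence. Feder, Merhav and Gutman [5] treat binary data, and Gaillard and Baudin [7] treat bounded real data. For bounded data, the conclusion of Theorem 2 can also be drawn from such forecasters. What is new in that theorem is that any consistent learner will do.

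On the stochastic side, Morvai and Weiss [17] prove universal consistency for ergodic processes of finite variance. The corollary in Section 3.6 extends that conclusion to series with unknown trends. Nobel [19] aggregates countably many schemes for general processes. Work on locally stationary series [3, 4] obtains rates, under smoothness and dependence conditions that we do not impose.

The role of zero entropy has several precedents: Furstenberg's filtering theorem for disjoint processes [6], and the theorems of Kamae [13] and Rauzy [20] on operations that preserve normality. Our definition of a zero-entropy sequence comes from that literature. The closest statistical work is by McGoff and Nobel [15]. They identify zero entropy as the condition under which fitting a *given* family of dynamical models separates a signal from *independent* noise. Our forecaster is given no family, and the noise may have arbitrary ergodic dependence.

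## 3 Modifying the Forecasters

### 3.1 From ergodic data to every sequence

In this subsection outcomes lie in a finite set, forecasts lie in a convex set, and $\ell\in[0,\ell_{\max}]$ is $\eta$-exp-concave. For a rule $f$ of memory $w$, define

$$\psi_L(z)=\frac1L\Big[\sum_{t=w+1}^L\Big(\ell\big(A(z_1^{t-1}),z_t\big)-\ell\big(f(z_{t-w}^{t-1}),z_t\big)\Big)\Big]_+ .$$

We say that $A$ *matches $f$ on ergodic data* if $\mathbf E\psi_L(Z)\to0$ for every stationary ergodic $Z$. No uniformity in $Z$ is required.

**Theorem 1.** *Suppose that $A$ matches $f$ on ergodic data. Let $R_n$ be the supremum of the ensemble's regret against $f$ over all outcome sequences and all intervals of $n$ rounds. Then*

$$\limsup_n\frac{R_n}n\le\kappa:=\frac1{\eta\tau}\ln\frac1{1-\beta}.$$

**Preliminaries.** Exp-concavity gives

$$\ell(\hat p_t,z_t)-\ell(f_{i,t},z_t)\le\eta^{-1}\ln(v_{i,t}/w_{i,t}).$$

Let $L=K\tau$, and call $(s,s+L]$ a *stretch* if $\tau$ divides $s$. Apply the inequality to the expert born at round $s+1$. The logarithms telescope, as in [10, 11]. The ensemble's regret against that expert on the stretch is therefore at most $\eta^{-1}\ln(1/\beta)+\kappa L$. Its regret against $f$ on the stretch is at most

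$$L\,\psi_L(T^sz)+c_0+\kappa L,\qquad c_0=w\ell_{\max}+\eta^{-1}\ln(1/\beta).\tag{1}$$

**Proof.** An interval $(a,a+n]$ contains at most $n/\tau$ stretches. Each of its rounds lies in at most $K$ of them, and all but at most $2L$ rounds lie in exactly $K$. Sum (1) over these stretches and divide by $Kn$. Since $\psi_L\ge0$, the average regret on the interval is at most

$$\tau\int\psi_L\,d\mu_n+\frac{c_0}L+\kappa+\frac{2L\ell_{\max}}n,\qquad\mu_n=\frac1n\sum_{s=a}^{a+n-1}\delta_{T^sz}.$$

For each $n$, choose a sequence and an interval with regret at least $R_n-1$. By compactness, there is a subsequence along which $R_n/n$ tends to its upper limit and $\mu_n$ converges to a stationary law $\mu$. Each $\psi_L$ is continuous, so for every multiple $L$ of $\tau$,

$$\limsup_n\frac{R_n}n\le\tau\int\psi_L\,d\mu+\frac{c_0}L+\kappa .$$

The law $\mu$ does not depend on $L$. On each of its ergodic components, the integral of $\psi_L$ tends to zero by hypothesis. Bounded convergence finishes the proof. ∎

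Under square loss, a consistent learner matches every rule. Indeed, consistency says that $\frac1L\sum_t\mathbf E(A(Z_1^{t-1})-b_t)^2\to0$, where $b_t$ is the conditional mean of $Z_t$. By the ergodic theorem, the average loss of $A$ then tends to $\mathcal B(Z)$ in $L^1$. The average loss of $f$ tends in $L^1$ to its risk, which is at least $\mathcal B(Z)$.

### 3.2 The forecaster for real data

For $r=1,2,\ldots$, let $y_t^{(r)}$ be a nearest point to $y_t$ among the multiples of $1/r$ in $[-r,r]$. Choose any consistent base learner for this alphabet. Run the growing ensemble on $y^{(r)}$ with $\beta=2^{-r}$, $\eta=1/(8r^2)$ and a fixed $\tau$. Call its forecasts $p^{(r)}$. The corresponding errors $\kappa_r$ in Theorem 1 tend to zero.

During rounds $2^{j-1}\le t<2^j$, combine $p^{(1)},\ldots,p^{(j)}$ by exponential weights. Start from uniform weights, use learning rate $1/(8j^2)$, and take $\bar y_t=[y_t]_j$ as the outcome. We call the result the *master forecaster*, and from now on $\hat p$ denotes its forecasts.

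**Theorem 2.** *Let $Y$ be a tame sequence, random or deterministic. Suppose that along some subsequence its limit law is that of $\tilde Y$. Then, along that subsequence,*

$$\limsup_n\|\hat p-Y\|_n^2\le\mathcal B(\tilde Y).$$

**Preliminaries.** Tameness gives $\|Y-\bar Y\|_n\to0$. It also gives $\delta_r:=\limsup_n\|Y-Y^{(r)}\|_n\to0$ as $r\to\infty$.

For a bounded continuous rule $f$, write $f(Y)$ for its sequence of forecasts. Along the subsequence, $\|f(Y)-Y\|_n^2$ converges to the risk of $f$ on $\tilde Y$. For a clipped target this is weak convergence, and tameness removes the clipping.

**Proof.** Fix a bounded rule $f$ of memory $w$ that is $\Lambda$-Lipschitz in each coordinate, and fix $r\ge\sup|f|$. In each block $j\ge r$, the master's regret against $p^{(r)}$ is at most $8j^2\ln j$. Hence

$$\|\hat p-\bar Y\|_n^2\le\|p^{(r)}-\bar Y\|_n^2+o(1).$$

Theorem 1 is uniform over sequences, so

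$$\|p^{(r)}-Y^{(r)}\|_n^2\le\|f(Y^{(r)})-Y^{(r)}\|_n^2+\kappa_r+o(1).$$

The triangle inequality combines these into

$$\|\hat p-Y\|_n\le\|f(Y)-Y\|_n+(2+w\Lambda)\delta_r+\sqrt{\kappa_r}+o(1).$$

Let $n\to\infty$ along the subsequence, then let $r\to\infty$, and finally take the infimum over $f$. ∎

### 3.3 Minimax risk

For a forecaster $F$, define the long-run risk $\mathcal R(F,Y)=\limsup_n\|F-Y\|_n^2$. In the infima below, $F$ may be tailored to the problem at hand.

**Theorem 3.**

*(a) Let $\mathcal P$ be a nonempty set of laws of real sequences that is convex, weakly closed and closed under $T$. Suppose that $Y_1^2$ is uniformly integrable over $\mathcal P$. Then*

$$\sup_{\mathcal P}\mathcal R(\hat p,Y)=\inf_F\sup_{\mathcal P}\mathcal R(F,Y)=\sup\{\mathcal B(Y):Y\text{ is stationary with law in }\mathcal P\}.$$

*(b) Let $\mathcal M$ be a trend family, and let $X$ be stationary with finite variance. Then*

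$$\sup_{m\in\mathcal M}\mathcal R(\hat p,m+X)=\inf_F\sup_{m\in\mathcal M}\mathcal R(F,m+X)=\sup_M\mathcal B(M+X)=:V(\mathcal M,X),$$

*where $M$ ranges over stationary processes that are independent of $X$ and satisfy $(M_1,M_2,\ldots)\in\mathcal M$.*

Thus the hardest changes are themselves stationary, in the spirit of the Hunt–Stein theorem [14].

**Proof.** (a) Every member of $\mathcal P$ is tame, and all its limit laws lie in $\mathcal P$. By Theorem 2, the first quantity is at most the third. No forecaster beats the Bayes risk of a stationary process, so the third is at most the second. The second is clearly at most the first.

(b) Since $X$ is stationary, the averaged law of $m+X$ is the convolution of $\frac1n\sum_{s<n}\delta_{T^sm}$ with the law of $X$. Every limit law is therefore that of some $M+X$. Theorem 2 gives $\mathcal R(\hat p,m+X)\le V$.

Conversely, fix $F$, $M$ and $c$. Let $r_n(m)=\|[F]_c-[Y]_c\|_n^2$ when $Y=m+X$. This is at most $4c^2$, and at most $\|F-Y\|_n^2$. Now take $Y=M+X$. The reverse Fatou lemma gives

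$$\sup_m\mathcal R(F,m+X)\ge\mathbf E\limsup_nr_n(M)\ge\limsup_n\mathbf Er_n(M)\ge\mathbf E\operatorname{Var}\big([Y_0]_c\mid Y_{<0}\big).$$

The last expression tends to $\mathcal B(M+X)$ as $c\to\infty$. ∎

Part (a) allows adaptive opponents. For example, let $Y_t=M_t+\xi_t$, where $M$ lies in a trend family and $\xi_t$ is standard Gaussian and independent of $(M_1^t,\xi_1^{t-1})$. These conditions are preserved by mixtures, shifts and weak limits.

### 3.4 Tracking regret and entropy

The usual tracking bound charges for each switch of expert. The next bound charges only for the entropy of the switching pattern.

**Theorem 4.** *Let $Y$ be tame, let $\theta$ be a deterministic sequence in $\mathbb R^q$, and let $f_t=f(\theta_{t-w}^t,Y_{t-w}^{t-1})$ with $f$ bounded and continuous. The master does not see $\theta$. Put*

$$\rho=\limsup_n\big(\|\hat p-Y\|_n^2-\|f-Y\|_n^2\big).$$

*If $h(\theta)=0$, then $\rho\le0$. If $Y$ takes values in $[0,1]$, then $\rho\le h(\theta)/2$.*

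**Preliminaries.** Let $(Y,\Theta)$ be any jointly stationary pair, and let $g:\mathbb R\to[0,1]$ be measurable. We claim that

$$\mathbf E\Big(\mathbf E[g(Y_0)\mid Y_{<0},\Theta_{\le0}]-\mathbf E[g(Y_0)\mid Y_{<0}]\Big)^2\le\frac{h(\Theta)}2.\tag{2}$$

This is a variant of Pinsker's classical entropy formula. Let $B_t$ and $C_t$ be the cells containing $Y_t$ and $\Theta_t$ in fixed finite partitions. By the chain rule,

$$nH(B_0\mid B_{<0})\le H(B_1^n)\le H(C_1^n)+\sum_{t=1}^nH(B_t\mid B_1^{t-1},C_1^t).$$

Dividing by $n$ and passing to the limit gives

$$H(B_0\mid B_{<0})-H(B_0\mid B_{<0},C_{\le0})\le h(\Theta).$$

The left side is the expected relative entropy between the two conditional laws of $B_0$. Pinsker's inequality therefore gives (2) with $B$, $C$ and $\mathbf E[g(Y_0)\mid B_0]$ in place of $Y$, $\Theta$ and $g(Y_0)$. Refine the partitions so that they generate the Borel sets. Martingale convergence in $L^2$ then gives (2).

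**Proof.** Take a subsequence that attains $\rho$ and along which $(Y,\theta)$ has a limit law $(\tilde Y,\Theta)$. Then $h(\Theta)\le h(\theta)$.

By Theorem 2, the master's loss is asymptotically at most $\mathbf E\operatorname{Var}(\tilde Y_0\mid\tilde Y_{<0})$. By weak convergence and tameness, the loss of $f$ converges to a value at least $\mathbf E\operatorname{Var}(\tilde Y_0\mid\tilde Y_{<0},\Theta_{\le0})$. Hence

$$\rho\le\mathbf E\big(\mathbf E[\tilde Y_0\mid\tilde Y_{<0},\Theta_{\le0}]-\mathbf E[\tilde Y_0\mid\tilde Y_{<0}]\big)^2 .$$

For outcomes in $[0,1]$, apply (2). If $h(\theta)=0$, apply (2) to a rescaling of $[\tilde Y_0]_c$ and let $c\to\infty$. ∎

No forecaster can improve the constant $1/2$. On fair random bits, every forecaster almost surely has long-run loss at least $1/4$. A covering code, applied to long blocks, gives a binary sequence $\theta$ that agrees with a fraction at least $1/2+\gamma$ of the bits. Its entropy is at most the rate of the code, which can be taken arbitrarily close to $\ln2-H_2(1/2+\gamma)=2\gamma^2+O(\gamma^4)$. The forecast $1/2+\gamma(2\theta_t-1)$ has long-run loss at most $1/4-\gamma^2$.

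### 3.5 Convergence to the oracle's forecast

Let $X$ be stationary and ergodic with finite variance. From fixed initial values, generate

$$Y_t=a_t+s_tX_t,\qquad a_t=a(\theta_t,Y_{t-d}^{t-1}),\qquad s_t=s(\theta_t,Y_{t-d}^{t-1}).\tag{3}$$

Here $a$ and $s$ are continuous, and $0<s\le s_{\max}$. The parameter $\theta_t$ may be any measurable function of $t$ and $X_{<t}$, so it may react to the data. An oracle that knows $a$, $s$, $\theta_t$, the law of $X$ and the infinite past of $X$ forecasts $p_t^*=a_t+s_tb_t$.

**Theorem 5.** *Suppose that, almost surely, the path of $Y$ is tame and the path of $\theta$ has zero entropy. Then*

$$\frac1n\sum_{t=1}^n(\hat p_t-p_t^*)^2\to0\qquad\text{almost surely.}$$

Tameness is automatic for $Y_t=\theta_t+X_t$ with $\theta$ tame. It also holds if $|a(\theta,y)|\le C+\lambda\max_i|y_i|$ with $0<\lambda<1$. In that case induction bounds $|Y_t|$ by a constant plus the stationary sequence $\sum_{j\ge0}\lambda^{j/d}(C+s_{\max}|X_{t-j}|)$.

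**Proof.** All norms in this proof are taken along a single path. Given $\delta>0$, choose a bounded continuous $g$ with $\mathbf E(g(X_{-w}^{-1})-b_0)^2\le\delta^2$. Put

$$f_t=[a_t]_c+s_t\,g(X_{t-w}^{t-1}).$$

Since $X_u=(Y_u-a_u)/s_u$, for large $t$ this is a fixed bounded continuous function of $\theta_{t-w}^t$ and $Y_{t-w-d}^{t-1}$.

The sequence $a_t=Y_t-s_tX_t$ is tame. By the ergodic theorem, $\limsup_n\|f-p^*\|_n\le(1+s_{\max})\delta$ for large $c$. Apply Theorem 4 to the path, and let $\delta\to0$ along a countable sequence. This gives

$$\limsup_n\big(\|\hat p-Y\|_n^2-\|p^*-Y\|_n^2\big)\le0\qquad\text{almost surely.}\tag{4}$$

Write $e_t=\hat p_t-p_t^*$. Since $Y_t-p_t^*=s_t\varepsilon_t$, (4) shows that $\|e\|_n$ is bounded. The difference in (4) equals

$$\|e\|_n^2-\frac2n\sum_{t\le n}e_ts_t\varepsilon_t ,$$

so it remains to show that the last average tends to zero.

Let $\varepsilon_t'=[X_t]_c-\mathbf E([X_t]_c\mid X_{<t})$. These are bounded martingale differences. The factors $e_ts_t$ are predictable, and $\sum_te_t^2/t^2<\infty$. Hence $\sum_te_ts_t\varepsilon_t'/t$ converges almost surely, and Kronecker's lemma gives $\frac1n\sum_{t\le n}e_ts_t\varepsilon_t'\to0$.

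By Cauchy–Schwarz and the ergodic theorem, the remaining part is asymptotically at most

$$s_{\max}\sup_n\|e\|_n\,\big(\mathbf E(\varepsilon_0-\varepsilon_0')^2\big)^{1/2}$$

in absolute value. This tends to zero as $c\to\infty$. ∎

In (3), the oracle can recover the noise from the observations. For finite-valued series this is unnecessary.

**Theorem 6.** *Let $Y_t=G(\theta_t,X_t)$, where $X$ is a stationary process on any measurable space and $G$ takes values in a finite set $\mathcal A\subset[0,1]$. Let $\theta$ be a deterministic zero-entropy sequence in a compact subset of $\mathbb R^q$ on which $\vartheta\mapsto G(\vartheta,X_0)$ is continuous in probability. Then*

$$\frac1n\sum_{t=1}^n\mathbf E\big(\hat p_t-\mathbf E[Y_t\mid Y_1^{t-1}]\big)^2\to0 .$$

**Preliminaries.** Let $L$ divide $n$, and cut $1,\ldots,n$ into blocks of length $L$. Let $D_{n,L}(Y)$ be the sum of the entropies of the blocks of $Y$, minus $H(Y_1^n)$. This is the relative entropy of the joint law with respect to the product of the block laws. It therefore cannot increase when each block is processed separately. We claim that

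$$\lim_{L\to\infty}\ \sup_{n:\,L\mid n}\ D_{n,L}(Y)/n=0.\tag{5}$$

Fix $\delta<1/2$. By compactness, there are a finite set $\mathcal N$ of parameters and points $\theta_t'\in\mathcal N$ such that $Y_t'=G(\theta_t',X_t)$ differs from $Y_t$ with probability at most $\delta$. The process $W_t=(G(\vartheta,X_t))_{\vartheta\in\mathcal N}$ is stationary and finite-valued, and $Y_t'$ is a function of $W_t$. Fano's inequality and data processing give

$$\frac{D_{n,L}(Y)}n\le2\big(H_2(\delta)+\delta\ln|\mathcal A|\big)+\frac{D_{n,L}(W)}n\le2\big(H_2(\delta)+\delta\ln|\mathcal A|\big)+\frac{H(W_1^L)}L-h(W).$$

Letting $L\to\infty$ and then $\delta\to0$ proves (5).

**Proof.** Let $q_t=\mathbf E[Y_t\mid Y_{t-L}^{t-1}]$, with the window truncated at round 1. By Pinsker's inequality and the chain rule within each block,

$$\sum_{t\le n}\mathbf E\big(q_t-\mathbf E[Y_t\mid Y_1^{t-1}]\big)^2\le\frac12\sum_{t\le n}\big(H(Y_t\mid Y_{t-L}^{t-1})-H(Y_t\mid Y_1^{t-1})\big)\le\frac{D_{n,L}(Y)}2.\tag{6}$$

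For $t>L$, the probability $P(u,y)$ that $(Y_{t-L}^{t-1},Y_t)=(u,y)$ is a fixed continuous function of $\theta_{t-L}^t$. For $\gamma>0$, so is

$$f=\frac{\sum_yy\,P(u,y)}{\gamma+\sum_yP(u,y)} .$$

It extends to a bounded continuous function on the whole Euclidean space, and $\mathbf E(f_t-q_t)^2\le\gamma|\mathcal A|^L$.

Apply Theorem 4 and let $\gamma\to0$. The master's average expected loss is then asymptotically no greater than that of $q$. By (5) and (6), it is asymptotically no greater than that of the full conditional mean. The excess expected loss over the conditional mean is exactly the quantity in the theorem. ∎

Finiteness of $\mathcal A$ cannot be dropped. Let $X_t=(\xi_s)_{s\ge t}$ for independent fair bits $\xi_s$, and let $\theta=(0,1,1,\ldots)$. For a binary key $k$, put $G(1,X_t)=\xi_t$ and $G(0,X_t)=\sum_{j\ge1}3^{-j}(\xi_{t+j}\oplus k_j)$. An oracle that knows $k$ reads the whole future from $Y_1$. For a uniformly random key, $Y_1$ is independent of that future. By the clipping and Fatou argument of Theorem 3, every forecaster has long-run risk at least $1/4$ for some key.

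### 3.6 Corollary: unbounded trends

Set $y_t=0$ for $t\le0$, and let $\Delta y_t=y_t-y_{t-1}$. At round $t$, let $j_t$ be the least $j\ge0$ such that the observed path satisfies $\|\Delta^jy\|_n\le3^j$ for all $n<t$. Such a $j$ exists because $\|\Delta y\|_n\le2\|y\|_n$.

Put $i=j_t+1$. The quantity $y_t-\Delta^iy_t$ is known before round $t$. Add to it the master's forecast for the series $\Delta^iy$, and call the sum $\hat p_t^\Delta$.

**Corollary.** *Let $Y=m+X$, where $X$ is stationary and ergodic with finite variance and $m$ is deterministic. Suppose that $\Delta^km$ is bounded and has zero entropy for some unknown $k\ge0$. Then*

$$\frac1n\sum_{t=1}^n\big(\hat p_t^\Delta-m_t-b_t\big)^2\to0\qquad\text{almost surely.}$$

This covers every trend with $\Delta^km_t\to0$ for some $k$, such as a polynomial, $t^{3/2}$ or $t\ln t$. Any bounded zero-entropy pattern of seasons and breaks may be added to it.

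**Preliminaries.** Differencing loses no information about the past of $X$. Indeed, $X_t-\frac1N\sum_{s=1}^NX_{t-s}$ is a function of $(\Delta X)_{\le t}$ and converges to $X_t-\mathbf EX_0$. By iteration, $(\Delta^iX)_{<t}$ and $X_{<t}$ generate the same $\sigma$-field up to null sets.

**Proof.** Almost every path has $\sup_n\|\Delta^kY\|_n<\infty$. Each further difference at most doubles this supremum, so $j_t$ increases to a finite limit $J$. Fix $j$ with $\mathbf P(J=j)>0$. Then $v=\Delta^jm$ has $C:=\sup_n\|v\|_n<\infty$.

We show that $u=\Delta v$ is tame and has zero entropy. Let $S$ be the lag operator and $P_N=(1+S+\cdots+S^{N-1})/N$. The polynomial $1-P_N$ is divisible by $\Delta=1-S$. Hence $u^{(N)}=(1-P_N)^ku$ is a finite linear combination of lags of $\Delta^km$, and so is bounded. Moreover,

$$u-u^{(N)}=\sum_{l<k}(1-P_N)^l\,\frac{1-S^N}N\,v,\qquad\text{so}\qquad\|u-u^{(N)}\|_n\le\frac{2^{k+1}C}N .$$

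Thus $u$ is tame. In any limit law $(U,W)$ of $(u,\Delta^km)$, the same bound shows that $U_0$ is an $L^2$ limit of linear functions of $W$. Therefore $U$ is a factor of $W$, and $h(u)=0$.

Apart from its first $j+1$ terms, $\Delta^{j+1}Y$ equals $u$ plus the stationary ergodic process $\Delta^{j+1}X$. The discrepancy in those terms depends only on $X_{\le0}$, so it can be absorbed into $u$. Theorem 5 applies with $a_t=u_t$ and $s_t=1$. By the preliminaries, its oracle forecasts

$$\mathbf E[\Delta^{j+1}Y_t\mid X_{<t}]=\Delta^{j+1}Y_t-Y_t+m_t+b_t .$$

On the event $J=j$, the forecaster $\hat p^\Delta$ eventually uses this order of differencing. The result follows. ∎

### 3.7 The boundary is exact

Write $h_{\rm d}$ for differential entropy. Call a stationary process $X$ of finite variance *regular* if

1. $X_0$ is a measurable function of the innovations $\varepsilon_0,\varepsilon_{-1},\ldots$, and
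2. $h_{\rm d}(X_0\mid X_{<0})>-\infty$.

Independent, identically distributed noise with finite variance and a bounded density is regular. So are causal invertible ARMA processes driven by such noise, and all nondegenerate purely nondeterministic Gaussian processes.

**Theorem 7.** *Let $\mathcal M$ be a trend family. If $h_{\rm top}(\mathcal M)=0$, then $V(\mathcal M,X)=\mathcal B(X)$ for every stationary $X$ of finite variance. If $h_{\rm top}(\mathcal M)>0$, then $V(\mathcal M,X)>\mathcal B(X)$ for every regular $X$.*

*For regular noise, the following are therefore equivalent:*

- *some forecaster has long-run risk $\mathcal B(X)$ for every trend in $\mathcal M$;*
- *the master has this property;*
- *$h_{\rm top}(\mathcal M)=0$.*

**Preliminaries.** Let $M$ be bounded, stationary and independent of $X$, and put $Y=M+X$. Then

$$\mathbf E[Y_0\mid Y_{<0},M_{\le0}]=M_0+b_0,$$

and this forecast has risk $\mathcal B(X)$. By orthogonality,

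$$\mathcal B(Y)-\mathcal B(X)=\mathbf E\big(M_0+b_0-\mathbf E[Y_0\mid Y_{<0}]\big)^2.\tag{7}$$

By Theorem 3 and the variational principle, it suffices to prove two things. First, (7) vanishes when $h(M)=0$. Second, for regular $X$ it vanishes only then.

**Proof.** If $h(M)=0$, apply (2) to a rescaling of $[Y_0]_c$ and let $c\to\infty$. This shows that (7) vanishes.

Now suppose that $X$ is regular and (7) vanishes. Then $\varepsilon_t=Y_t-\mathbf E[Y_t\mid Y_{<t}]$ is a function of $Y_{\le t}$. By regularity, so is $X_t$. Thus $X_{<0}$ and $b_0$ are functions of $Y_{<0}$. So are $M_{<0}=Y_{<0}-X_{<0}$ and $M_0=\mathbf E[Y_0\mid Y_{<0}]-b_0$. It follows that $Y_{<0}$ and $(M_{\le0},X_{<0})$ generate the same $\sigma$-field. By independence,

$$h_{\rm d}(Y_0\mid Y_{<0})=h_{\rm d}(X_0\mid X_{<0}).$$

Both sides are finite, by regularity and finite variance. By the chain rule and the convergence of mutual information, they are the limits of $h_{\rm d}(Y_1^n)/n$ and $h_{\rm d}(X_1^n)/n$. Consequently,

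$$I(M_1^n;Y_1^n)=h_{\rm d}(Y_1^n)-h_{\rm d}(X_1^n)=o(n).\tag{8}$$

Let $C_t=\varphi(M_t)$ take $N$ values, and fix $\delta\in(0,1/2)$. Since $C_0$ is a function of $Y_{<0}$, for some $w$ it can be guessed from $Y_{-w}^{-1}$ with error probability at most $\delta$. Fano's inequality gives

$$H(C_1^n)\le I(M_1^n;Y_1^n)+H(C_1^n\mid Y_1^n)\le I(M_1^n;Y_1^n)+w\ln N+n\big(H_2(\delta)+\delta\ln N\big).$$

Divide by $n$, use (8), and let $\delta\to0$. Every such process $C$ has entropy rate zero, so $h(M)=0$. ∎

Being easy to extrapolate is thus not enough. Each orbit of $m_{t+1}=4m_t(1-m_t)$ in $[0,1]$ follows a known recursion. These orbits form a trend family of entropy $\ln2$, so they raise the minimax risk under every regular noise.

## 4 Conclusion

A growing ensemble lets a method built for stationary data be used on data that are not stationary. Averaged over rounding levels and initial weights, it is asymptotically minimax for every trend family and every stationary noise of finite variance. For regular noise, it reaches the oracle's risk on exactly those families where some forecaster can, namely the families of zero entropy.

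## 5 Future work

Our results have no rates. Even for ergodic processes without a trend, convergence to the Bayes risk can be arbitrarily slow [8], so rates would need further assumptions. We have also not tried to reduce the master's computational cost.

Theorem 7 does not say which trends of positive entropy are harmless when the noise is not regular. It would also be useful to find a condition on real-valued series that unites Theorems 5 and 6 while excluding the example after Theorem 6.

## Appendix A

### The weight of new experts cannot decay

Let the expert born at round $t$ receive a weight $\beta_t$ fixed in advance, where $\beta_t=0$ means that no expert is born. The next result covers both epoch lengths that tend to infinity and the choice $\beta_t=1/t$ of [10].

**Proposition A1.** *Fix $\eta>0$ and suppose that $\frac1n\sum_{t\le n}\beta_t\to0$. There are a consistent base learner on $\{0,1\}$ and a binary sequence with $o(n)$ changes on which the ensemble's average square loss tends to $1$.*

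On this sequence, repeating the last outcome has average loss tending to zero.

**Proof.** Choose positive integers $r_n\uparrow\infty$ so slowly that

$$r_ne^{\eta r_n}\cdot\frac1n\sum_{t\le n}\beta_t\to0 .$$

Let the sequence alternate between runs of zeros and ones, where a run starting at round $a$ has length $r_a$. The number $N_n$ of runs up to round $n$ is $o(n)$. Choose positive integers $g(n)\uparrow\infty$ with $g(n)N_n=o(n)$.

Modify any consistent learner as follows. If its history has length $L$, is not constant, and ends in at least $g(L)$ equal symbols, it forecasts the opposite symbol. This never happens for a constant process. For any other ergodic process its probability tends to zero. The modified learner is therefore consistent.

All but $o(n)$ rounds $t\le n$ come after the first $g(n)$ rounds of their run. At such a round, every expert born before the run forecasts $1-y_t$. A weight grows by a factor of at most $e^\eta$ per round, so the other experts have total weight at most

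$$e^{\eta r_n}\sum_{t-r_n<s\le t}\beta_s .$$

The average of this bound over $t\le n$ tends to zero. ∎

### The trend cannot be estimated

**Proposition A2.** *Consider trends in $\{-1,0,1\}^{\mathbb N}$ with $o(n)$ changes. Let the noise be standard Gaussian white noise, possibly plus an independent stationary symmetric $\pm1$ Markov chain with flip probability in $(0,1/2]$. No estimator $\hat m_{t,n}(Y_1^n)$ satisfies $\frac1n\sum_{t\le n}(\hat m_{t,n}-m_t)^2\to0$ in probability for all such pairs.*

Theorem 5 applies to every one of these pairs.

**Proof.** Suppose that such an estimator exists. Let $M$ be a symmetric $\pm1$ chain whose flip probability is $1/(j+1)$ during $(n_{j-1},n_j]$, and let $Y$ be $M$ plus white noise. We choose the $n_j$ inductively, starting from $n_0=0$.

If the flip probability stayed at $1/(j+1)$ after $n_{j-1}$, the law of $Y$ would be absolutely continuous with respect to that of an admissible noise with zero trend. We can therefore choose $n_j>n_{j-1}$ so that the event

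$$E_j=\Big\{\frac1{n_j}\sum_{t\le n_j}\hat m_{t,n_j}^2>\frac14\Big\}$$

has probability at most $2^{-j}$.

Almost surely, $M$ has $o(n)$ changes and $\sum_j\mathbf P(E_j\mid M)<\infty$. Fix such a path as the trend. Along $n_j$, the root mean square error is at least $1/2$ with probability tending to one. This is a contradiction. ∎

### Risk cannot be controlled at every date

For bounded ergodic series without a trend, the excess risk at round $t$ can be made to tend to zero [16]. With a trend, time averaging cannot be dispensed with in general, even when the noise law is known.

**Proposition A3.** *There is a stationary ergodic $X$ of finite variance with the following property. For every forecaster $F$, there is a trend with $\sum_t|m_t|\le1$ such that, on $Y=m+X$, the excess risk $\mathbf E(F_t-m_t-b_t)^2$ does not tend to zero.*

**Proof.** Let $\pi$ be a law on the rationals with mean zero and finite variance. Let it give positive mass to every rational and total mass $1/2$ to the integers. Draw $\xi_t$ independently from $\pi$, and put

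$$X_t=\xi_t+\mathbf 1\{\xi_{t-1}\notin\mathbb Z\}.$$

This is an ergodic Markov chain with positive transition probabilities, and $b_t=\mathbf 1\{X_{t-1}\notin\mathbb Z\}$. We may assume that the excess risk of $F$ tends to zero when $m=0$.

Take a rational trend supported on $[1,s]$ and a rational $\delta\in(0,1)$. For $t\ge s+3$, add $\delta$ to the trend at round $t-1$, and let $Q_t$ be the resulting law of $Y_1^{t-1}$. Its density with respect to the law of $X_1^{t-1}$ is a fixed function of $X_1^{s+1}$ times $\pi(\xi_{t-1}-\delta)/\pi(\xi_{t-1})$. The distribution of this density does not depend on $t$, so the densities are uniformly integrable. Hence

$$F_t-\mathbf 1\{Y_{t-1}\notin\mathbb Z\}\to0\qquad\text{in }Q_t\text{-probability.}$$

With probability $1/2$, $X_{t-1}$ is an integer. On that event $Y_{t-1}$ is not an integer, while $m_t+b_t=0$. For large $t$, the excess risk at round $t$ is therefore at least $1/3$.

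Repeat this construction with $\delta=2^{-1},2^{-2},\ldots$, placing each new term after the last round used. The resulting trend has $\sum_t|m_t|=1$, and the excess risk is at least $1/3$ infinitely often. ∎
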